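# Simultaneous perturbation stochastic approximation: beyond paired measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous perturbation stochastic approximation (SPSA) subtracts noisy function values in pairs. On three times differentiable functions, its error after $k$ measurements is of order $k^{-1/3}$. We give an algorithm that sorts the measurements before combining them. For independent noise with an unknown log-concave law, we prove strong convergence and asymptotic normality. We also determine the minimax rate for each such law, in both dimension and budget, and show that the algorithm attains it. For uniform or exponential noise the error is of order $k^{-2/3}$, whereas no method based on paired differences can beat $(k\log k)^{-1/3}$. When the Fisher information is finite, its inverse replaces the noise variance in the limiting covariance.

## 1 Introduction

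This paper concerns the problem
$$({\rm P})\qquad \min_{x\in\mathbb R^n}f(x),$$
where the gradient $g$ is unavailable and a measurement at $z$ returns $\widetilde f(z)=f(z)+\varepsilon$. Stochastic approximation [1] moves against an estimate $\hat g$ of the gradient. Kiefer and Wolfowitz [2] built this estimate from $2n$ measurements. Spall's SPSA [3] uses a random sign vector $\xi_k$ and two measurements:
$$\hat g_k=\frac{\widetilde f(\hat x_k+c_k\xi_k)-\widetilde f(\hat x_k-c_k\xi_k)}{2c_k}\,\xi_k .$$

Spall's one-measurement version [4] has an additional term in its limiting covariance. Residual feedback [5] and washout filters [6] address this term. Li, Xia and Xu [7] proposed SPSA1-A, which makes two moves per pair of measurements. They proved strong convergence and asymptotic normality, with the covariance of SPSA and an error of order $k^{-1/3}$ at best.

For smoothness of order $\beta$, higher-order differences give mean squared error $k^{-(\beta-1)/\beta}$ [8, 9]. Akhavan et al. [10] obtained the bound $(n^2/k)^{(\beta-1)/\beta}$. Zhang et al. [11] and Loginov et al. [12] recently proved it optimal under Gaussian noise.

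These upper bounds use only the size of the noise. Its shape can also be exploited: transforming the observations by a score function improves the constant in stochastic approximation [13, 14]. In location estimation and regression, irregular densities improve the rate itself [15, 16]. Efficient location estimates for an unknown law appear in [17, 18], and estimates that adapt to faster rates, up to logarithms, in [19, 20]. This suggests the following question.

*What is the best rate for* (P) *under a given noise law, and can one algorithm attain it without knowing the law?*

We answer it for every log-concave law. With the explicit function $\omega$ defined in (3), the minimax mean squared error is of order
$$\min\{1,\ n\,\omega(\lceil k/n\rceil)^2\}^{(\beta-1)/\beta}.\tag{1}$$
For Gaussian noise, this is the rate of [10–12]. For uniform or exponential noise, $n^2/k$ is replaced by $n^3/k^2$, which doubles the exponent of $k$. We also prove asymptotic normality at a rate within an arbitrarily slowly growing factor of the optimum. Every method using only paired differences, including SPSA1-A, is confined to the Gaussian rate up to a logarithm.

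Our setting differs from [7] in two main ways. The noise is i.i.d., while [7] permits dependence. Also, the estimate is projected onto a known set and moves only at the end of a stage, so all comparisons are made at equal numbers of measurements.

Section 2 gives the algorithm and the results, Section 3 works out examples, and Section 4 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\Pi_S$ is projection onto $S$, and $H$ is the Hessian of $f$ at $x^*$. We write $p_s=p(\cdot-s)$. Mutual information is denoted by $\mathcal I$ and convergence in distribution by $\stackrel{w}{\to}$. In Lemmas 1 and 2, constants $C$ are absolute. Elsewhere they may depend on $\beta,L,\mu,M,a,c,\rho$, the diameter of $S$ and the noise variance. They do not depend on $n$, $k$ or the shape of the noise.

## 2 An SPSA algorithm with sorted measurements

### 2.1 The new algorithm

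Three observations guide the construction.

- (a) Subtraction smooths the noise. A uniform density has jumps, but the density of a difference of two uniform errors has none.
- (b) A weighted mean of sorted measurements at $z$ equals $f(z)$ plus an error whose law does not depend on $z$. The mean of that error cancels in a difference formula.
- (c) Good weights can be learned from the spacings of measurements at one point.

**The weights.** Let $m\ge160$, and let $B$ be the largest integer with $40(B+1)^2\le m+1$. Divide $[0,m+1]$ into consecutive cells of lengths
$$40,\ 80,\ \dots,\ 40B,\quad m+1-40B(B+1),\quad 40B,\ \dots,\ 80,\ 40 .$$
Call the interior endpoints $i_1<\dots<i_N$, and put $u_l=i_l/(m+1)$. From a sorted *pilot* sample $Y_{(1)}<\dots<Y_{(m)}$ taken at one point, compute
$$\tilde q_l=\frac{u_{l+1}-u_l}{Y_{(i_{l+1})}-Y_{(i_l)}}\quad(l<N),\qquad \tilde q_N=\tilde q_{N-1}.$$
Let $\hat q$ be the least concave majorant of the points $(0,0)$, $(u_l,\tilde q_l)$ and $(1,0)$. Let $\nu_l\ge0$ be the drop in its slope at $u_l$. For a new sample $y\in\mathbb R^m$, define
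$$\hat J=\sum_l\nu_l\hat q(u_l),\qquad w_l=\frac{\nu_l\hat q(u_l)}{\hat J},\qquad T(y)=\sum_lw_l\,y_{(i_l)},\qquad \hat\omega=(m\hat J)^{-1/2}.\tag{2}$$
These are estimated versions of the classical efficient weights [21]. Estimating such weights from spacings goes back to Sacks [17].

**The differences.** Fix $\beta\ge2$ and put $d=\lceil\lfloor\beta\rfloor/2\rceil$. As in [8], choose $b_j=-b_{-j}$, $1\le|j|\le d$, so that $\sum_jb_j\varphi(j/d)=\varphi'(0)$ for all polynomials of degree at most $2d$. Put $\kappa^2=\sum_jb_j^2$. We use random orthonormal directions and growing batches, as in [12].

**Algorithm 1 (SPSA-S).** The inputs are a compact convex set $S$, a point $x_0\in S$, numbers $a,c>0$ and $\rho>1$, and integers $r_t$ with $r_0=1$ and $r_{t+1}-r_t\in\{0,1\}$. For $t=0,1,\dots$:

1. Take $m_t=\lceil160\rho^t\rceil$ pilot measurements at $x_t$. Compute $T$ and $\hat\omega_t$ by (2).
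2. Set $\hat\delta_t=\sqrt{n/r_t}\,\hat\omega_t$ and $h_t=\min\{1,c\hat\delta_t^{1/\beta}\}$.
3. Draw a uniformly random orthonormal basis $\xi_1,\dots,\xi_n$. Take $m_t$ measurements at each point $x_t+jh_t\xi_i/d$, and apply $T$ to them to obtain $T_{ij}$. Form $h_t^{-1}\sum_{i,j}b_jT_{ij}\xi_i$.
4. Perform Step 3 independently $r_t$ times in all, and call the average $\hat g_t$.
5. Set $x_{t+1}=\Pi_S(x_t-a\hat g_t)$.

Stage $t$ uses $m_t(1+2dnr_t)$ measurements. The estimate $\hat x_k$ after $k$ measurements is the latest available $x_t$.

### 2.2 Theoretical analysis

**Assumption 1.** The errors are i.i.d. and independent of the algorithm's randomization. They have a log-concave density $p$ with variance $\sigma^2$.

Neither symmetry nor zero mean is required. Let $Q$ be the quantile function and $q=p\circ Q$. We use the standard facts that $q$ is positive and concave on $(0,1)$, $Q'=1/q$, and $\|p\|_\infty\le1/\sigma$ [22]. For $0<\tau\le1/2$ and $m\ge1$, define
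$$J(\tau)=\frac{q(\tau)^2+q(1-\tau)^2}{\tau}+\int_\tau^{1-\tau}q'(u)^2\,du,\qquad \omega(m)=\Big[mJ\Big(\frac1{2m}\Big)\Big]^{-1/2}.\tag{3}$$
The Fisher information $J$ equals $\int_0^1q'^2$ if $q(0+)=q(1-)=0$, and is infinite otherwise. In either case $J(\tau)\to J$ as $\tau\to0$.

Lemma 1 shows that $\omega(m)$ limits the resolution of $m$ measurements.

**Lemma 1.** *Under Assumption 1, the following hold for $1\le m\le m'$.*

(i) *$\frac12(m/m')^{3/2}\le\omega(m')/\omega(m)\le(m/m')^{1/2}$, and $\sigma/2\le\omega(1)\le1/\|p\|_\infty$.*

(ii) *$\|\sqrt{p_s}-\sqrt p\|_2\le m^{-1/2}\big(3+|s|/(2\omega(m))\big)$ for all $s$.*

(iii) *If $\Theta$ is independent of $\varepsilon$ and $E|\Theta-E\Theta|^3\le\omega(m)^3$, then $\mathcal I(\Theta;\Theta+\varepsilon)\le C/m$.*

Lemma 2 shows that $T$ reaches this resolution. Let $E_*$ denote expectation given the pilot errors. Apply $T$ to $m$ new errors, and put $V=E_*(T-E_*T)^2$.

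**Lemma 2.** *Under Assumption 1, there is a function $\Lambda\ge1$ of the pilot errors such that $E\Lambda^8\le C$ and*
$$\hat\omega\le C\Lambda\omega(m),\qquad E_*(T-E_*T)^4\le C\Lambda^4\hat\omega^4,\qquad V\ge\omega(m)^2/C .$$
*If $J<\infty$, then $\hat J\to J$ and $mV\to1/J$ in probability as $m\to\infty$.*

**Assumption 2.** The function $f$ is continuously differentiable. For each $x\in S$ there is a polynomial $\pi_x$ of degree at most $\beta$ such that
$$\|g(z)-\nabla\pi_x(z)\|\le L\|z-x\|^{\beta-1}\quad\text{whenever }\|z-x\|\le1.\tag{4}$$

Write $V_t,\Lambda_t$ for the quantities of Lemma 2 at stage $t$, and put
$$\delta_t=\sqrt{n/r_t}\,\omega(m_t),\qquad \psi_t=\max\{\delta_t,\delta_t^{1-1/\beta}\},\qquad v_t^2=\frac{\kappa^2V_t}{r_th_t^2}.$$

**Lemma 3.** *Under Assumptions 1 and 2, $\hat g_t=g(x_t)+e_t+\zeta_t$, where*
$$E\|e_t\|^2+E\|\zeta_t\|^2\le C\psi_t^2 .$$
*Given all pilot errors, the $\zeta_t$ are independent and centered, with covariances $v_t^2I$. Moreover, $\sqrt n\,v_t\ge\psi_t/(C\Lambda_t)$.*

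Convergence requires a stability condition and a condition on the gains.

**Assumption 3.** There are $0<\mu\le M$ and a closed ball $U$ of positive radius, centered at $x^*\in S$, such that
$$g(x)^T(x-x^*)\ge\mu\|x-x^*\|^2,\qquad \|g(x)\|\le M\|x-x^*\|\tag{5}$$
on $U\cap S$. Almost surely, $x_t\in U$ infinitely often.

The last requirement parallels Assumption 5 of [7]. It is automatic if (5) holds throughout $S$, since we can then take $U\supseteq S$.

**Assumption 4.** $a<\mu/M^2$ and $\rho^3(1-a\mu)<1$.

**Proposition 1.** *Under Assumptions 1–4, almost surely $x_t\to x^*$ and $\|x_t-x^*\|=O(t\psi_t)$.*

For the limit law we strengthen (4) near $x^*$.

**Assumption 5.** The point $x^*$ is interior to $S$, and $f$ is $C^2$ near it. The left side of (4) is $o(\|z-x\|^{\beta-1})$ as $x,z\to x^*$.

Every $C^3$ function meets the smoothness requirements of Assumptions 2 and 5 for all $\beta\in[2,3]$.

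**Proposition 2.** *Suppose Assumptions 1–5 hold and $r_t\to\infty$. Put*
$$A=I-aH,\qquad \Sigma_t=a^2\sum_{s\le t}v_s^2A^{2(t-s)}.$$
*The eigenvalues of $\Sigma_t/\psi_t^2$ and their reciprocals are bounded in probability, and*
$$\Sigma_t^{-1/2}(x_{t+1}-x^*)\stackrel{w}{\to}N(0,I).\tag{6}$$
*If $J<\infty$, then*
$$h_t\sqrt{r_tm_t}\,(x_{t+1}-x^*)\stackrel{w}{\to}N\Big(0,\ \frac{a^2\kappa^2}{J}\big(I-\rho^{1-1/\beta}A^2\big)^{-1}\Big).\tag{7}$$

After stage $t$ we have $k\asymp nr_tm_t$, so Lemma 1(i) gives $\delta_t\le Cr_t\sqrt n\,\omega(\lceil k/n\rceil)$. The error scale in (6) is therefore within a factor $Cr_t$ of the square root of (1), and $r_t$ may grow arbitrarily slowly. If $J<\infty$, there is no loss in order.

For the minimax statement, let $S$ be the unit ball, $L>0$ and $M\ge3\mu$. Let $\mathcal F$ consist of the functions that satisfy Assumption 2 and satisfy (5) throughout $S$ for some $x^*\in S$. Competing algorithms may be randomized, may choose measurement points sequentially anywhere in $\mathbb R^n$, and may know $p$. An algorithm is *paired* if it takes measurements in disjoint pairs and uses only the difference within each pair.

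**Proposition 3.** *Suppose Assumption 1 holds. Let $n,k\ge1$ and $m=\lceil k/n\rceil$, and write $R=\sup_{f\in\mathcal F}E\|\hat x_k-x^*\|^2$.*

(i) *Under Assumption 4, SPSA-S with $r_t\equiv1$ has*
$$R\le C\min\{1,n\omega(m)^2\}^{1-1/\beta}.$$

(ii) *Every algorithm using $k$ measurements has*
$$R\ge C^{-1}\min\{1,n\omega(m)^2\}^{1-1/\beta}.$$

(iii) *Every paired algorithm using $k$ measurements has*
$$R\ge C^{-1}\min\Big\{1,\frac{n\sigma^2}{m(1+\log m)}\Big\}^{1-1/\beta}.$$

**Remark 1.** A safeguard covers other i.i.d. noise. Suppose the pilot's empirical distribution is at Kolmogorov distance more than $m_t^{-1/4}$ from every law with a log-concave density. In that event, let $T$ be the sample mean and set $\hat J=1$.

Under Assumption 1, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of this event by $2e^{-2\sqrt{m_t}}$. This is summable and at most $C\psi_t^2$. Since $S$ is bounded, Propositions 1–3 persist.

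The log-concave class is closed in Kolmogorov distance, so for any other law the sample mean is eventually always used. If $0<\sigma^2<\infty$, Lemma 3 then holds with $\omega(m)=m^{-1/2}$, $V=\sigma^2/m$ and $\Lambda=1$. Appendices D and E apply with Lindeberg's condition in place of Lyapunov's, because squared standardized sample means are uniformly integrable. Thus Propositions 1 and 2 hold for these laws too, with $\sigma^2$ replacing $1/J$.

## 3 Examples

The comparisons below are analytical consequences of Section 2.

### 3.1 Rates

Take $\beta=3$, the smoothness assumed in [7]. For Beta$(\alpha,\alpha)$ noise, $q(u)\asymp\min\{u,1-u\}^{1-1/\alpha}$. For uniform noise $q$ is constant, and for exponential noise it is proportional to $1-u$. Formula (3) gives the following orders for large $k$.

| Noise | $\omega(m)$ | Minimax root mean squared error |
|---|---|---|
| Gaussian, Laplace, logistic | $m^{-1/2}$ | $n^{2/3}k^{-1/3}$ |
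| Symmetric triangular | $(m\log m)^{-1/2}$ | $n^{2/3}(k\log(k/n))^{-1/3}$ |
| Beta$(\alpha,\alpha)$, $1<\alpha<2$ | $m^{-1/\alpha}$ | $n^{1/3}(n/k)^{2/(3\alpha)}$ |
| Uniform, exponential | $m^{-1}$ | $nk^{-2/3}$ |

SPSA-S attains every row with the same inputs. In fixed dimension, the rate proved for SPSA1-A is $k^{-1/3}$ in every row. By Proposition 3(iii), no tuning or transformation of its differences can reach the last two rows.

### 3.2 Covariances

Let $J<\infty$, $2\le\beta<3$ and $\gamma=1/(2\beta)$. Both algorithms then use central differences, and $\kappa^2=1/2$. In the setting of Proposition 2, SPSA-S has taken $2K$ measurements after stage $t$, where $K\sim nr_tm_t\rho/(\rho-1)$. Equal perturbation lengths correspond to $c_K=h_t/\sqrt n$.

Take $a=a_0(\rho-1)$ with $a_0\mu>3$. By (7), as $\rho\downarrow1$ the limiting covariance of $\sqrt K\,c_K(x_{t+1}-x^*)$ tends to
$$\frac{a_0^2}{2J}\big(2a_0H-(1-2\gamma)I\big)^{-1}.$$
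Proposition 2 of [7], with gain $a_0/K$, gives the same matrix with $\sigma^2$ in place of $1/J$. We have $1/J\le\sigma^2$, with equality only for Gaussian noise. For Laplace noise the covariance is halved.

## 4 Conclusion

Under independent noise, subtracting measurements in pairs can cost a power of the budget. Sorting them first attains the minimax rate for every log-concave law, without knowledge of that law. A slowly growing number of repetitions gives asymptotic normality at nearly the same rate. Dependent noise and the finite-sample performance of SPSA-S remain to be studied.

## Appendix A. Proof of Lemma 1

Concavity and positivity give
$$q(v)\ge q(u)\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\}.\tag{8}$$
Let $\phi$ be concave and Lipschitz on $[0,1]$, vanishing at both ends. Put $\nu_\phi=-\phi''$ and $G(u,v)=\min\{u,v\}-uv$. Integration by parts gives
$$\phi(u)=\int G(u,v)\,d\nu_\phi(v),\qquad \int\phi'^2=\int\phi\,d\nu_\phi.\tag{9}$$
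For two such functions with $\phi\le\chi$, it follows that
$$\int\phi'^2\le\int\chi\,d\nu_\phi=\int\phi\,d\nu_\chi\le\int\chi'^2.\tag{10}$$
Let $q_\tau$ equal $q$ on $[\tau,1-\tau]$ and decrease linearly to zero at $0$ and $1$. It is concave, and $\int(q_\tau')^2=J(\tau)$.

(i) Let $\tau'\le\tau$. By (8), $q\le2q(\tau)$ on $(0,\tau]$, and likewise at the other end. Hence $q_\tau\le q_{\tau'}\le2(\tau/\tau')q_\tau$. By (10),
$$J(\tau)\le J(\tau')\le4(\tau/\tau')^2J(\tau),$$
which proves the first claim. The second follows from $\omega(1)=1/(2q(1/2))$ and $\|p\|_\infty/2\le q(1/2)\le1/\sigma$.

(ii) Put $\tau=1/(2m)$. Keep $p$ on $[Q(\tau),Q(1-\tau)]$ and extend it continuously by two exponential tails, each of mass $\tau$. The resulting density $\bar p$ satisfies
$$\|\sqrt p-\sqrt{\bar p}\|_2^2\le\|p-\bar p\|_1\le4\tau,\qquad \|(\sqrt{\bar p})'\|_2^2=J(\tau)/4.$$
The triangle inequality gives $\|\sqrt{p_s}-\sqrt p\|_2\le4\sqrt\tau+|s|\sqrt{J(\tau)}/2$, as required.

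(iii) Assume $E\Theta=0$, and put $s=\omega(m)/2$. By concavity of $q$, the interval $\{p\ge\|p\|_\infty/2\}$ has probability at least $1/2$. By (i), its length is at least $s$. Thus, whenever $p(y)>0$, the interval $\{p\ge p(y)/2\}$ meets $[y-s,y+s]$ in a set of length at least $s$.

Let $\varrho$ be the convolution of $p$ with $(2s)^{-1}e^{-|\cdot|/s}$. The preceding observation gives the first bound below. The second follows from (ii) and convexity of the squared Hellinger distance:
$$\frac{p_z}{\varrho}\le4e^{1+|z|/s},\qquad \|\sqrt{p_z}-\sqrt\varrho\|_2^2\le\frac Cm\Big(1+\frac{z^2}{s^2}\Big).$$
As in [23], integrate the elementary inequality
$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$$
at $x=p_z/\varrho$ against $\varrho$. This gives ${\rm KL}(p_z\|\varrho)\le C(1+|z|/s)^3/m$. Therefore $\mathcal I(\Theta;\Theta+\varepsilon)\le E\,{\rm KL}(p_\Theta\|\varrho)\le C/m$. ∎

## Appendix B. Proof of Lemma 2

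*Spacings.* Write the pilot error of rank $i_l$ as $Q(U_l)$, where $U_l$ is a uniform order statistic. Set $U_0=u_0=0$ and $U_{N+1}=u_{N+1}=1$, and define
$$R_l=\frac{U_l-U_{l-1}}{u_l-u_{l-1}},\qquad \Gamma=\max_l\max\{R_l,R_l^{-1}\}.$$
We can represent $R_l$ as $X_l/\bar X$. Here $X_l$ is the mean of as many independent standard exponentials as the length of cell $l$, and $\bar X$ is the overall mean. Hence $\Gamma\le\Gamma_0^2$, where $\Gamma_0=\max_l\max\{X_l,X_l^{-1}\}$.

For a cell of length $D$ and $x\ge2e$, Chernoff's inequality bounds each of $P(X_l>x)$ and $P(X_l<1/x)$ by $(e/x)^D$. Summing over the cells gives
$$P(\Gamma_0>x)\le4\sum_{j\ge1}(e/x)^{40j}\le8(e/x)^{40}.$$
Thus $E\Gamma^{16}\le C$. Take $\Lambda=64\Gamma^2$.

*The pilot.* The ratios $U_l/u_l$ and $(1-U_l)/(1-u_l)$ lie in $[\Gamma^{-1},\Gamma]$. For $1\le l<N$, the grid satisfies $u_{l+1}/u_l\le8$ and $(1-u_l)/(1-u_{l+1})\le8$. The mean value theorem gives
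$$\tilde q_l=q(v)/R_{l+1}\quad\text{for some }v\in[U_l,U_{l+1}].\tag{11}$$
By (8), $\tilde q_l/q(u_l)$ lies between $(8\Gamma^2)^{-1}$ and $8\Gamma^2$ for all $l\le N$. Also, $q\le8\min\{q(u_l),q(u_{l+1})\}$ between adjacent interior nodes. Since $\hat q$ and $q_{u_1}$ are concave,
$$\Lambda^{-1}q_{u_1}\le\hat q\le\Lambda q_{u_1}.\tag{12}$$
By (9) and (10), $\hat J=\int\hat q'^2\ge\Lambda^{-2}J(u_1)$. Since $u_1=40/(m+1)$, Lemma 1(i) gives $\hat\omega\le C\Lambda\omega(m)$.

*Moments.* Let $U'_l$ and $\Gamma'$ refer to the new sample. Its spacings have a Dirichlet law with parameters summing to $m+1$. The Poincaré inequality for this law [24], written in cumulative coordinates, states that for Lipschitz $F$,
$${\rm Var}\,F(U')\le\frac{E\,\mathcal D(F)}{m+1},\qquad \mathcal D(F)=\sum_{l,j}G(U'_l,U'_j)\,\partial_lF\,\partial_jF.\tag{13}$$
Its one-dimensional case is used for order statistics in [22].

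We apply (13) to $T=\sum_lw_lQ(U'_l)$ and to its centered square. To justify this, first clip the argument of $Q$ to $[\eta,1-\eta]$, which only decreases $\mathcal D(T)$. Then let $\eta\to0$, using the finiteness of all moments of $p$.

By (9), the numbers $W_{lj}=\nu_l\nu_jG(u_l,u_j)/\hat J$ form a probability distribution with both marginals $w$. We have
$$\mathcal D(T)=\frac1{\hat J}\sum_{l,j}W_{lj}Z_{lj},\qquad Z_{lj}=\frac{G(U'_l,U'_j)}{G(u_l,u_j)}\,\frac{\hat q(u_l)\hat q(u_j)}{q(U'_l)q(U'_j)}\le\Gamma'^4\Lambda^2,\tag{14}$$
where the bound uses (8) and (12). Hence $V\le C\Lambda^2\hat\omega^2$. For $M_4=E_*(T-E_*T)^4$, inequality (13) and Cauchy–Schwarz give
$$M_4\le V^2+C\Lambda^2\hat\omega^2M_4^{1/2}.$$
Thus $M_4\le C\Lambda^4\hat\omega^4$.

*Lower bound on $V$.* Let $\mathbf p$ and $\mathbf p_s$ be the densities of the new sample before and after a shift by $s=\omega(m)$. The shift adds $s$ to $T$. Write $s=(T-E_*T)-(T-E_*T-s)$ and integrate against $\sqrt{\mathbf p\mathbf p_s}$. Cauchy–Schwarz and Lemma 1(ii) give
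$$2\sqrt V\ge s\int\sqrt{\mathbf p\mathbf p_s}\ge s(1-7/m)^m\ge s/C .$$

*Finite information.* Now $q(0+)=q(1-)=0$. There are $O(\sqrt m)$ cells, and those corresponding to a fixed compact subset of $(0,1)$ have lengths of order $\sqrt m$. Chernoff's inequality, the Glivenko–Cantelli theorem and (11) give $\tilde q_l-q(u_l)\to0$ uniformly there, in probability. Near the ends, $\tilde q_l\le\Lambda q(u_l)$ with $\Lambda=O_P(1)$. Hence $\max_l|\tilde q_l-q(u_l)|\to0$, and concavity of $q$ gives $\|\hat q-q\|_\infty\to0$, both in probability.

Uniform convergence of concave functions implies convergence of their derivatives almost everywhere. Moreover,
$$|\hat q'(u)|\le\Lambda\,\frac{q(u)}{\min\{u,1-u\}},$$
and the fraction is square integrable by Hardy's inequality. Apply dominated convergence along subsequences on the events $\{\Lambda\le\Lambda_0\}$, and then let $\Lambda_0\to\infty$. We obtain $\|\hat q'-q'\|_2\to0$ in probability, so $\hat J\to J$.

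Fix $\eta$ so small that $q(\eta)$ and $q(1-\eta)$ are below $q(1/2)$. With probability tending to one, $\hat q$ increases on $[0,\eta]$ and decreases on $[1-\eta,1]$. Integration by parts then gives
$$\sum_{u_l\notin[\eta,1-\eta]}w_l\le\frac1{\hat J}\int_{[0,1]\setminus[\eta,1-\eta]}\hat q'^2 .$$
The limit in probability of the right side tends to zero with $\eta$.

For $u_l,u_j\in[\eta,1-\eta]$, we have $E_*Z_{lj}\to1$ uniformly, in probability. This follows from $\max_l|U'_l-u_l|\to0$ and uniform integrability of $\Gamma'^4$. For all other pairs, $E_*Z_{lj}\le C\Lambda^2$. Thus (13) and (14) give $mV\le1/J+o_P(1)$.

Finally, $T$ minus its mean at zero shift is an unbiased estimate of a shift. The Cramér–Rao inequality gives $mV\ge1/J$. ∎

## Appendix C. Proof of Lemma 3

Lemma 2 and Step 2 give
$$h_t^{\beta-1}\le C\Lambda_t\psi_t,\qquad \frac{\hat\delta_t}{h_t}\le C\Lambda_t\psi_t,\qquad \frac{\delta_t}{h_t}\ge\frac{\psi_t}{C\Lambda_t}.\tag{15}$$
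Since the weights sum to one, $T_{ij}$ equals $f(x_t+jh_t\xi_i/d)$ plus the value of $T$ on the corresponding errors. Let $\zeta_t$ be the contribution of those error terms to $\hat g_t$.

The weights and $h_t$ depend only on the pilot errors, because spacings are shift invariant. As $\sum_jb_j=0$, each repetition contributes $h_t^{-1}\sum_iX_i\xi_i$, where the $X_i$ are conditionally independent and centered, with variance $\kappa^2V_t$. This proves the assertions about independence and covariance. Lemma 2 and (15) give
$$\frac{\psi_t}{C\Lambda_t}\le\sqrt n\,v_t\le C\Lambda_t^2\psi_t,\qquad E_*\Big\|h_t^{-1}\sum_iX_i\xi_i\Big\|^4\le Cr_t^2\Lambda_t^8\psi_t^4.\tag{16}$$
In particular, $E\|\zeta_t\|^2\le C\psi_t^2$.

We bound the remaining term as in [10, 12]. Each repetition contributes $\sum_i\phi(\xi_i)\xi_i$ to the average $e_t$, where
$$\phi(\xi)=h_t^{-1}\sum_jb_j\,(f-\pi_{x_t})(x_t+jh_t\xi/d).$$
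This function is odd. By (4), $\|\nabla\phi\|\le L h_t^{\beta-1}\sum_j|b_j|$ on the unit ball. For $n\ge2$, the spherical Poincaré inequality gives $E\phi^2\le E\|\nabla\phi\|^2/(n-1)$. For $n=1$, use $\phi(0)=0$. In both cases $nE_\xi\phi(\xi)^2\le Ch_t^{2\beta-2}$. Jensen's inequality and (15) finish the proof. ∎

## Appendix D. Proof of Proposition 1

Put $\theta=\sqrt{1-a\mu}$ and $\Delta_t=\|\hat g_t-g(x_t)\|$. For $s\le t$ we have $r_t/r_s\le1+t-s$. Lemma 1(i) therefore gives
$$\psi_s\le C\sqrt{1+t-s}\,\rho^{3(t-s)/2}\psi_t .$$
Since $\theta\rho^{3/2}<1$, there is $\lambda<1$ such that
$$\theta^{t-s}\psi_s\le C\lambda^{t-s}\psi_t\qquad(s\le t).\tag{17}$$
In particular, $\theta^t=o(\psi_t)$. Lemma 1(i) also shows that $\psi_t\to0$ geometrically.

Whenever $x_t\in U$, inequality (5) and $aM^2<\mu$ give
$$\|x_{t+1}-x^*\|\le\theta\|x_t-x^*\|+a\Delta_t.\tag{18}$$
By Lemma 3 and the Borel–Cantelli lemma, almost surely $\Delta_t\le t\psi_t$ for all large $t$. Thus $a\Delta_t$ is eventually less than $1-\theta$ times the radius of $U$. After the next visit to $U$, inequality (18) keeps the iterates there. Iterating (18) and using (17) proves both claims. ∎

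## Appendix E. Proof of Proposition 2

Here $n$ and $p$ are fixed. By (5), the eigenvalues of $H$ lie in $[\mu,M]$, so $\|A\|\le\theta$. The claim about the eigenvalues of $\Sigma_t$ follows from $\Sigma_t\succeq a^2v_t^2I$, (16) and (17).

Define $\chi_s=x_{s+1}-x^*-A(x_s-x^*)+a\zeta_s$. Then
$$x_{t+1}-x^*=A^{t+1}(x_0-x^*)-a\sum_{s\le t}A^{t-s}\zeta_s+\sum_{s\le t}A^{t-s}\chi_s.\tag{19}$$
The first term is $o(\psi_t)$.

Almost surely the projection is eventually inactive. Also $h_s\to0$ almost surely, by (15) and $\sum_sE\Lambda_s\psi_s<\infty$. Assumption 5 and Appendix C then give $\|e_s\|=o(h_s^{\beta-1})$. Consequently,
$$\|\chi_s\|=o(\|x_s-x^*\|+\Lambda_s\psi_s)\quad\text{a.s.}$$
By (18), this is $o(D_s)$ almost surely, where
$$D_s=\theta^s+\Lambda_s\psi_s+\sum_{l<s}\theta^{s-l}\Delta_l .$$
Lemma 3 and (17) give $ED_s=O(\psi_s)$. For each $\eta>0$, there is thus an almost surely finite $K_\eta$ such that the last sum in (19) has norm at most
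$$K_\eta\theta^t+\eta\sum_{s\le t}\theta^{t-s}D_s .$$
By (17) and Markov's inequality, the last sum in (19) is $o_P(\psi_t)$.

Now condition on all pilot errors, and split each $\zeta_s$ into its $r_s$ repetitions. The middle term of (19) is a sum of independent centered vectors with total covariance $\Sigma_t$. By (16) and (17), the sum of their conditional fourth moments has expectation at most
$$C\psi_t^4\sum_{s\le t}\frac{\lambda^{4(t-s)}}{r_s}=o(\psi_t^4).$$
Since $\|\Sigma_t^{-1}\|=O_P(\psi_t^{-2})$, Lyapunov's condition holds in probability. The conditional characteristic functions of the normalized sum therefore converge in probability to that of $N(0,I)$. Taking expectations proves (6).

Suppose $J<\infty$. Lemma 2 gives $h_t\sim c\,(n/(Jr_tm_t))^{1/(2\beta)}$ in probability. Hence, for each fixed $i$,
$$h_t^2r_tm_t\,v_{t-i}^2\to\kappa^2J^{-1}\rho^{i(1-1/\beta)}\quad\text{in probability}.$$
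The terms of $\Sigma_t$ with $t-s>i$ have total expected norm at most $C\lambda^{2i}\psi_t^2$, and $h_t^2r_tm_t\psi_t^2=O_P(1)$. Summing the geometric series shows that $h_t^2r_tm_t\Sigma_t$ converges in probability to the covariance in (7). Slutsky's lemma completes the proof. ∎

## Appendix F. Proof of Proposition 3

(i) Now (18) holds at every stage. Lemma 1(i) gives $\delta_0\ge\sigma/C$, so $\|x_0-x^*\|\le C\psi_0$. Minkowski's inequality, Lemma 3 and (17) yield $E\|x_t-x^*\|^2\le C\psi_t^2$. Since $S$ is bounded,
$$E\|x_t-x^*\|^2\le C\min\{1,\delta_t^2\}^{1-1/\beta}.$$
If $x_t$ is the latest iterate after $k$ measurements, then stage $t$ is unfinished, so $m\le Cm_t$. Lemma 1(i) gives $\omega(m_t)\le C\omega(m)$, which proves (i).

(ii) We use the radially localized functions of [11]. Their Gaussian divergence bound does not extend to our setting, because two shifts of $p$ can have infinite Kullback–Leibler divergence. We use log-concavity of the posterior instead.

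Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put
$$\delta=\min\{1,\sqrt n\,\omega(m)\},\qquad h=\delta^{1/\beta},\qquad \Phi(x)=x\,\varphi(\|x\|^2/h^2).$$
For $\|\vartheta\|\le\eta h^{\beta-1}$, let $f_\vartheta(x)=\mu\|x\|^2-\vartheta^T\Phi(x)$.

By the product and chain rules, the $j$-th derivative of $\vartheta^T\Phi$ has operator norm at most $C_j\eta h^{\beta-j}$, with $C_j$ independent of $n$. For $\ell=\lceil\beta\rceil-1$, the increment of its $\ell$-th derivative is therefore at most
$$C\eta\min\{h^{\beta-\ell},\,h^{\beta-\ell-1}\|z-x\|\}\le C\eta\|z-x\|^{\beta-\ell}.$$
Choose $\eta\le\min\{1/2,\mu\}$ sufficiently small, depending only on $\beta,L,\mu$. Then (4) holds and $\mu I\preceq\nabla^2f_\vartheta\preceq3\mu I$. The minimizer is $\vartheta/(2\mu)$, whose norm is at most $h/2$. Thus $f_\vartheta\in\mathcal F$.

Set $s=\eta h^{\beta-1}/(2\sqrt n)$. Draw $\vartheta$ from $N(0,s^2I)$ conditioned on $\|\vartheta\|\le2s\sqrt n$. This event has probability at least $3/4$. The prior density is therefore at most $\frac43(2\pi s^2)^{-n/2}$, and its entropy is at least
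$$\tfrac n2\log(2\pi s^2)-\log\tfrac43 .$$

Condition on the algorithm's random seed and on any past measurements $(z_i,y_i)$. The likelihood
$$\prod_ip\big(y_i-\mu\|z_i\|^2+\vartheta^T\Phi(z_i)\big)$$
is log-concave in $\vartheta$. So the posterior is the $N(0,s^2I)$ density times a log-concave function. The Brascamp–Lieb moment inequality [25, Theorem 5.1] states that, under such a law, each centered absolute moment of order at least one of a linear function is at most its value under $N(0,s^2I)$.

At the next measurement point $z$, we have $s\|\Phi(z)\|\le sh\le\omega(m)/4$. Hence $\Theta=-\vartheta^T\Phi(z)$ conditionally satisfies the hypothesis of Lemma 1(iii). The chain rule gives
$$\mathcal I(\vartheta;\text{seed and all measurements})\le Ck/m\le Cn .$$

Put $\hat\vartheta=2\mu\hat x_k$. The Gaussian maximum entropy inequality bounds the conditional entropy of $\vartheta$ by
$$\tfrac n2\log\big(2\pi e\,E\|\hat\vartheta-\vartheta\|^2/n\big).$$
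Combining the last three bounds on entropy and information gives $E\|\hat\vartheta-\vartheta\|^2\ge ns^2/C$. Since $ns^2=\eta^2\delta^{2(1-1/\beta)}/4$, this proves (ii).

(iii) A paired algorithm observes at most $k$ differences. Their errors are independent, with the symmetric log-concave density $p^\circ=p*p(-\,\cdot)$. Let $q^\circ,J^\circ,\omega^\circ$ be the associated quantities. The proof of (ii) applies with $\omega^\circ$ in place of $\omega$. Indeed, $\Phi(z)$ is replaced by $\Phi(z)-\Phi(z')$, and the resulting bound $2sh\le\omega^\circ(m)/2$ still suffices for Lemma 1(iii).

It remains to bound $\omega^\circ$. Since $p$ is unimodal, its total variation is $2\|p\|_\infty$. Hence $p^\circ$ is Lipschitz with constant $2\|p\|_\infty^2\le2/\sigma^2$. The mass to the left of $y$ is therefore at least $\sigma^2p^\circ(y)^2/4$. Equivalently,
$$q^\circ(u)^2\le4u/\sigma^2 .$$
Symmetry and concavity give $0\le(q^\circ)'(u)\le q^\circ(u)/u$ on $(0,1/2)$. Substitution in (3) yields
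$$J^\circ\Big(\frac1{2m}\Big)\le\frac{8(1+\log m)}{\sigma^2},\qquad\text{so}\qquad \omega^\circ(m)^2\ge\frac{\sigma^2}{8m(1+\log m)} .$$
This proves (iii). ∎
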